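# Chaining Without Clean-up: The Capacity of Compressed Outer Products of Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution memories compress a sum of outer products, and rely on a separate item memory to clean up what is retrieved. This paper determines how wide the traces must be if a chain of $T$ associations is to be followed without cleaning up the intermediate items. Items are independent Gaussian vectors, and each of $T$ traces stores a one-to-one relation with at most $k$ pairs. For fixed $T$, the width needed in the worst case has order $k^{2-1/\lceil T/2\rceil}$. The lower bound holds for every decoder and every bilinear binding, even in exact real arithmetic. With width counted in bits, it also holds for every nonlinear compression of the summed outer products. It is attained by keeping a corner of the outer product. Circular convolution needs width of order $k^T$, whatever the decoder. With an item memory holding all $M$ symbols, width $O(k\log MT)$ is enough.

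## I Introduction

A distributed representation of a structure is most useful if one can compute with it without first taking it apart. This was a goal of Hinton's reduced descriptions [9] and of Smolensky's tensor products [19]. Plate's Holographic Reduced Representations [18] made the idea practical by compressing each outer product to a circular convolution.

Compression makes retrieval noisy. Plate therefore added an item memory, which holds all the item vectors and replaces a noisy vector by the nearest one. He observed that omitting intermediate clean-ups gains speed and loses accuracy, and he concluded that systems of this kind need such a memory.

This leaves a basic question open. Is the need for clean-up a weakness of convolution, of its simple decoder, or of superposed binding itself? The question matters whenever the result of one retrieval is the cue for the next, as in following a sequence, substituting for variables, or composing mappings [11, 18]. If the intermediate items are new tokens, there may be no item memory that contains them.

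In this paper I answer the question for Gaussian items, the case Plate analyzed. Table 1 gives the orders of growth.

| Links followed | 1 | 2 | 3 | 4 | 5 | fixed $T$ |
|---|---|---|---|---|---|---|
| Convolution, best decoder | $k$ | $k^2$ | $k^3$ | $k^4$ | $k^5$ | $k^T$ |
| Best compression, best decoder | $k$ | $k$ | $k^{3/2}$ | $k^{3/2}$ | $k^{5/3}$ | $k^{2-1/\lceil T/2\rceil}$ |

*Table 1: Width needed without an item memory, when each trace holds up to $k$ pairs.*

Thus convolution is far from the best compression for this purpose. However, no compression removes the need for clean-up. As chains get longer, every one of them is driven toward quadratic width.

The reason goes back to an objection of Fodor and McLaughlin [4]: a superposition can be decomposed in many ways, and does not single out its own constituents. For Gaussian items the alternative decompositions are related by rotations and are equally likely. A narrow trace determines little about its rotation, and a product of poorly known rotations sends a cue almost anywhere.

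Section II defines the task and reviews earlier work. Section III states the results. The corner memory is described in Section IV, the general lower bound is proved in Section V, and convolution is treated in Section VI. The longer calculations are in the appendices.

## II Chains of associations

### II.A Memories as compressed outer products

Let $L_0,\dots,L_T$ be disjoint finite sets of symbols, called *layers*. A *database* consists of relations $R_t\subseteq L_{t-1}\times L_t$ for $1\le t\le T$. Each relation has at most $k$ pairs, and no symbol occurs in two pairs of the same relation.

Each symbol is represented by an independent vector with distribution $N(0,I_d)$. The choice of unit variance is only a convenience. The uncompressed representation of $R_t$ is

$$P_t=\sum_{(a,b)\in R_t}ab^\top .$$

A *memory* chooses the item dimension $d$ and maps $f_1,\dots,f_T$, and stores the traces $S_t=f_t(P_t)$. There are two kinds of memory of *width* $n$:

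- In a *linear memory*, each $f_t$ is a linear map into $\mathbb R^n$. Equivalently, $S_t$ is a sum of bindings under an arbitrary bilinear operation. Circular convolution is an example, with $n=d$.
- In a *digital memory*, each $f_t$ is any measurable map into $\{0,1\}^n$.

### II.B The chaining task

A *query* consists of a cue in $L_0$ whose chain of successors reaches $L_T$, and two distinct candidates in $L_T$. One candidate is the end of that chain. The decoder receives the traces and these three vectors, and must say which candidate it is. It receives no other item vectors, and its computation is unrestricted.

The maps and the decoder may depend on $k$ and $T$, and may be randomized. The memory *follows $T$ links* if, for every database and query, it is correct with probability at least $3/4$. The probability is over the item vectors and the randomization.

### II.C Earlier work

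Capacity analyses of vector symbolic memories mostly concern retrieval with known item vectors [2, 5, 18, 21]. The closest comparison of general bindings is by Hiratani and Sompolinsky [10]. They optimize a bilinear binding and bilinear decoders for one retrieval, and find that the choice of binding matters little when many pairs are stored. Table 1 shows that it matters a great deal over several retrievals. Kumar [13] studies two-link retrieval from convolution memories experimentally, with clean-up between the links. Convolution sketches have also been used to estimate the sizes of database joins [8].

Li, Nguyen and Woodruff [14] multiply small sketches of a $k\times k$ matrix to estimate its even Schatten norms, using $O(k^{2-4/p})$ numbers for the $p$-norm. The construction in Section IV uses the same idea. Li and Woodruff [15] prove a matching lower bound from a low-rank signal in Gaussian noise, and Yang [23] obtains further sketching bounds from randomly rotated matrices. Those lower bounds concern linear measurements of a single matrix.

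The mixing argument below is related to work on interleaved group products [6] and to the use of spherical harmonics in communication complexity [12]. Ellis, Kindler, Lifshitz and Minzer [3] bound the low-degree Fourier weight of subsets of $SO(k)$ of measure at least $e^{-ck}$. Here much smaller sets must be handled, down to measure $e^{-ck^2}$, but only spherical harmonics are needed.

## III The capacity of memories without clean-up

Throughout, $m=\lceil T/2\rceil$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. Matrix norms are Frobenius norms, unless the operator norm is named.

**Theorem 1.** *In the model of Section II, let $n(k,T)$ be the least width of a linear memory that follows $T$ links. There are $c,C,k_0$ such that, for all $k\ge k_0$ and $T\ge1$,*

$$c\,T^{-2}\,k^{2-1/m}\ \le\ n(k,T)\ \le\ C\,T^{3}\,k^{2-1/m}.$$

*The same bounds hold for digital memories.*

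Say that a memory has *block size* $B$ if some fixed orthonormal basis of $\mathbb R^d$ splits into groups of at most $B$ vectors, such that each trace depends only on the corresponding diagonal blocks of $P_t$. Convolution has block size 2 in the real Fourier basis. The element-wise product has block size 1, and the octonion binding of [10] has block size 8.

**Theorem 2.** *Fix $T\ge2$ and $B$. In the same model, for large $k$, a memory of block size $B$ that follows $T$ links must have $d\ge c_{T,B}\,k^T$. Circular convolution follows $T$ links with $d=O_T(k^T)$.*

For example, a suitable linear memory of width $k^{1.6}$ follows four links when $k$ is large. No linear memory of that width follows five, and convolution does not follow two. For $T=\lceil2\log_2k\rceil$, every linear or digital memory needs width at least $ck^2/\log^2k$.

The lower bounds apply to a machine that computes a vector from the cue and the traces and then picks the nearest item, since such a machine could also choose between two candidates. They also apply when linear traces are added into a single trace, since this can only lose information.

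## IV Why a corner of the outer product is enough

### IV.A Encoding and decoding

Choose integers $r_0,\dots,r_T$ and take $d=\max r_t$. Let $S_t$ be the upper left $r_{t-1}\times r_t$ corner of $P_t$. For a digital memory, round each entry to an adjacent multiple of $\sqrt k$, independently and without bias. The rounding errors have variance at most $k/4$.

Let $y_0$ be the first $r_0$ elements of the cue. The decoder computes

$$y_t=S_t^\top y_{t-1}/r_{t-1}\qquad(1\le t\le T).$$

It chooses the candidate whose first $r_T$ elements have the larger dot product with $y_T$.

### IV.B Means and variances of the scores

Let $X_t$ have one row for each symbol of $L_t$, containing its first $r_t$ elements. Regard $R_t$ as a zero-one matrix. Then $S_t=X_{t-1}^\top R_tX_t+E_t$, where $E_t$ is the rounding error, if any.

Define the score vector $s_t=X_ty_t/r_t$. We have

$$y_t=X_t^\top v_t+\eta_t,\qquad v_t=R_t^\top s_{t-1},\qquad \eta_t=E_t^\top y_{t-1}/r_{t-1},$$

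where $v_0$ is the indicator vector of the cue and $\eta_0=0$.

Given the items and the earlier roundings, the elements of $\eta_t$ are independent with mean zero. Their variances are at most $\omega_t=k|y_{t-1}|^2/(4r_{t-1}^2)$, and we set $\omega_0=0$. Both $v_t$ and $\omega_t$ are independent of $X_t$. It follows that $\mathbb Es_t=\mathbb Ev_t$, so $\mathbb Es_T$ is the indicator vector of the correct answer.

For fixed $v$, element $j$ of $X_tX_t^\top v/r_t$ has variance $(|v|^2+v_j^2)/r_t$. Putting $N_t=\mathbb E(|v_t|^2+\omega_t)$, we get

$$\mathbb E\,s_t(j)^2\le \mathbb E\,v_t(j)^2+2N_t/r_t,\qquad \mathbb E|y_t|^2\le r_tN_t. \tag{1}$$

The vector $v_{t+1}$ consists of at most $k$ distinct elements of $s_t$, together with zeros. Hence $N_{t+1}\le(1+3k/r_t)N_t$, and so $N_t\le\Pi_t$, where $\Pi_t=\prod_{i<t}(1+3k/r_i)$. Summing the variance increments in (1) gives

$$\operatorname{var}s_T(j)\le\sum_{t=0}^T\frac{2\Pi_t}{r_t}=\frac{2}{3k}(\Pi_{T+1}-1). \tag{2}$$

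Take $r_t=1000\,Tk$ for even $t$, and $r_t=\lceil1000\,Tk^{1-1/m}\rceil$ for odd $t$. There are $m$ odd indices, so each term in the expansion of $\Pi_{T+1}$ contains at most $m$ factors of $k^{1/m}$. Therefore

$$\Pi_{T+1}-1\le k\left[\left(1+\tfrac{3}{1000T}\right)^{T+1}-1\right]\le k(e^{0.006}-1).$$

Every score has variance at most $1/200$. By Chebyshev's inequality the decoder errs with probability at most $1/25$. Each trace has $n_0=r_0r_1=O(T^2k^{2-1/m})$ entries.

In the digital case, each entry is $\sqrt k$ times an integer $z$ with $\mathbb E|z|\le\mathbb Ez^2\le5/4$. Write $z$ in unary with a sign, using $|z|+2$ bits. By Markov's inequality, each of the $T$ traces fits in $27Tn_0$ bits, except with total probability $1/20$. This proves the upper bounds in Theorem 1.

### IV.C The effect of an item memory

Suppose the decoder knows the vectors of all $M$ symbols and their layers. Store each relation with the construction for $T=1$, repeated on $O(\log MT)$ disjoint sets of coordinates. At each link, take the median score of every symbol and continue from the exact vector of the winner. A Chernoff bound and a union bound show that all links are followed correctly with probability at least $3/4$. The width is $O(k\log MT)$.

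## V Why no compression does better

### V.A A difficult database

It is convenient to allow $3k$ pairs in each relation, which affects only the constants. The database has $k$ complete chains. Their full item vectors in layer $t$ are the rows of a $k\times d$ Gaussian matrix $X_t$. Each relation also has $2k$ unrelated pairs, on symbols used nowhere else. Thus

$$P_t=X_{t-1}^\top X_t+K_t^\top V_t'+K_t'^\top V_t, \tag{3}$$

where all the matrices are independent $k\times d$ standard Gaussian matrices.

The cue is the first row of $X_0$. The candidates are the first two rows of $X_T$, in random order. Since this input distribution is fixed, the memory may be assumed deterministic. Suppose that

$$1\le n\le c\,T^{-2}k^{2-1/m}. \tag{4}$$

I will show that the probability of success is below $3/4$ if $c$ is small and $k$ is large.

### V.B How much information a trace holds

An exact real number can hold unlimited information. However, the unrelated pairs act as noise, and a linear memory cannot avoid this noise. Write $\xi_t=(K_t,V_t)$. Let $I_t(\xi_t)$ be the mutual information, in nats, between $X_{t-1}^\top X_t$ and $S_t$ when $\xi_t$ is fixed.

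**Lemma 1.** *Suppose a linear or digital memory has width $n\le k^2/16$. For each $t$ there is an event $\mathcal E_t$, determined by $\xi_t$, such that*

$$\Pr(\mathcal E_t)\ge1-3072\sqrt n/k,\qquad \mathbb E[\mathbf 1_{\mathcal E_t}I_t(\xi_t)]\le2n.$$

This is immediate for a digital memory. The linear case is proved in Appendix A.

### V.C One or two links

Let $T\le2$, and fix $\xi_1$. The rows of $X_0$ are independent, and the $k$ chains are exchangeable. Therefore the mutual information between the cue and $(S_1,X_1,\dots,X_T)$ is at most $I_1(\xi_1)/k$.

By Pinsker's inequality and Lemma 1, replacing the cue by an independent vector changes the success probability by at most $\sqrt{n/k}+3072\sqrt n/k$. After this replacement the success probability is $1/2$, because exchanging the first two chains preserves the traces and exchanges the candidates. With (4), this proves the lower bound for $m=1$.

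### V.D Products of partly known rotations

Longer chains require the following result, proved in Appendices B and C. Let $\mu$ be Haar probability measure on $SO(k)$, and let $\sigma$ be uniform probability measure on the unit sphere in $\mathbb R^k$.

**Theorem 3.** *For every $\eta>0$ there are $\varepsilon>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $m\ge2$. Let $O_1,\dots,O_m$ be random rotations whose densities with respect to $\mu$ are at most $\exp(\varepsilon k^{2-1/m})$. Let $U_1,\dots,U_{m-1}$ have law $\mu$ and $u$ have law $\sigma$, all these variables being independent. Then, given $u$ and the $U_j$, the vector*

$$O_mU_{m-1}O_{m-1}\cdots U_1O_1u$$

*almost surely has a density $p$ with respect to $\sigma$, and $\mathbb E\int(p-1)^2\,d\sigma\le\eta$.*

### V.E Three or more links

Let $G_0,\dots,G_T$ be independent Haar rotations, independent of the items. Put

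$$Y_t=G_tX_t,\qquad O_t=G_tG_{t-1}^\top,\qquad u=G_0e_1,\qquad w=G_Te_1,\qquad w'=G_Te_2 .$$

The Gaussian distribution is invariant under rotation, so $Y=(Y_0,\dots,Y_T)$ is independent of the $G_t$. The rotations $G_0,O_1,\dots,O_T$ are independent and Haar. We have

$$X_{t-1}^\top X_t=Y_{t-1}^\top O_t^\top Y_t,\qquad w=O_T\cdots O_1u .$$

The cue is $Y_0^\top u$, and the candidates are $Y_T^\top w$ and $Y_T^\top w'$.

Now give the decoder more information. It receives $Y$, the vector $u$, the rotations $O_t$ for even $t$, and the pairs $(\xi_t,S_t)$ for odd $t$. Call these data $\mathcal D$. It also receives $w$ and $w'$ in the order of the candidates. It can simulate the even traces using (3), so it is at least as well off as before.

Given $\mathcal D$ and $w$, the vector $w'$ is a uniform unit vector orthogonal to $w$. If $w$ were uniform given $\mathcal D$, the two orders would be indistinguishable. Consequently

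$$\Pr(\text{success})\le\tfrac12+\mathbb E\,d_{TV}\big(\operatorname{law}(w\mid\mathcal D),\sigma\big). \tag{5}$$

Given $Y$, the triples $(O_t,\xi_t,S_t)$ are independent for different $t$. Given $\mathcal D$, the odd rotations are therefore independent, with laws

$$\nu_t=\operatorname{law}(O_t\mid Y,\xi_t,S_t).$$

These random laws are independent of $u$ and of the even rotations. The trace $S_t$ depends on $(O_t,Y)$ only through $X_{t-1}^\top X_t$. Lemma 1 therefore bounds the relative entropy:

$$\mathbb E[\mathbf 1_{\mathcal E_t}D(\nu_t\|\mu)]\le2n .$$

Take $\varepsilon$ from Theorem 3 with $\eta=1/100$, and set $b=\varepsilon k^{2-1/m}$. For large $k$ we have $b\ge2$. If $\nu_t$ has density $g$, the inequality $x\ln x\ge-1$ gives

$$\nu_t\{g>e^b-1\}\le\frac{2\,(D(\nu_t\|\mu)+1)}{b}.$$

Remove this mass and spread it uniformly over $SO(k)$. The new density is at most $e^b$. The conditional law of $w$ changes in total variation by at most the mass moved.

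When all the odd events $\mathcal E_t$ hold, apply Theorem 3 to the $m$ modified laws. The even rotations serve as the $U_j$. If $T$ is even, the final known rotation does not affect the distance from $\sigma$. Since $d_{TV}\le\frac12\left(\int(p-1)^2d\sigma\right)^{1/2}$, inequality (5) gives

$$\Pr(\text{success})\le\frac12+\frac{3072\,m\sqrt n}{k}+\frac{2m(2n+1)}{b}+\frac1{20}.$$

By (4), the two middle terms add up to at most $3072\sqrt c+6c/\varepsilon$. For small $c$ the total is below $3/4$. This completes the proof of Theorem 1.

## VI Why convolution does worse

### VI.A A lower bound for small blocks

Use two complete chains, and put $k-2$ unrelated pairs in each relation. The query is the start of the first chain, with the two ends as candidates in random order. Suppose $d\le k^T$, and give the decoder all the diagonal blocks. Given the order of the candidates, different blocks are independent. Constants in this section may depend on $T$ and $B$.

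Within one block, let $x_t$ and $x_t'$ be the items of the two chains. The unrelated pairs contribute a matrix $K^\top V$ to each trace. Except with probability $Ce^{-ck}$, we have $K^\top K\succeq(k/2)I$. Given $K$, this contribution is then white Gaussian noise of variance $k/2$ plus independent Gaussian noise. Removing the second part can only help the decoder.

We may therefore suppose that it sees $\Gamma$ plus standard Gaussian noise, where

$$\Gamma=(\Gamma_1,\dots,\Gamma_T),\qquad \Gamma_t=\sqrt{2/k}\,\big(x_{t-1}x_t^\top+x_{t-1}'x_t'^\top\big).$$

Condition also on all the $x_t$ and $x_t'$ having length at most $k^{1/8}$. They remain independent, symmetric and identically distributed, and $\|\Gamma\|\le1$ for large $k$. The excluded events have total probability $o(1)$ over all blocks.

Exchanging $x_i$ with $x_i'$ for all $i\ge t$ exchanges the candidates. It preserves the cue and every component of $\Gamma$ except $\Gamma_t$. A monomial of degree less than $T$ omits some component. Hence, given the cue and the two presented vectors, all moments of $\Gamma$ of degree less than $T$ agree under the two orders. The conditional mean is zero, because each outer product contains an intermediate item.

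I now use the moment-matching method, as in Cai and Low [1]. Let $\mathbb E_J$ be conditional expectation under order $J\in\{1,2\}$. Relative to standard Gaussian measure, the observation has density

$$g_J(y)=\mathbb E_J\,e^{\langle y,\Gamma\rangle-\|\Gamma\|^2/2}=\sum_\alpha\frac{\mathbb E_J\Gamma^\alpha}{\alpha!}H_\alpha(y).$$

Here the Hermite polynomials $H_\alpha$ are orthogonal, with squared norms $\alpha!$. Jensen's inequality gives $g_2\ge e^{-1/2}$. The chi-squared divergence between the two orders is thus at most

$$e^{1/2}\sum_{|\alpha|\ge T}\frac{(\mathbb E_1\Gamma^\alpha-\mathbb E_2\Gamma^\alpha)^2}{\alpha!}\ \le\ 2e^{1/2}\sum_{J=1}^2\sum_{j\ge T}\frac{\mathbb E_J\|\Gamma\|^{2j}}{j!}\ \le\ C\sum_{J=1}^2\mathbb E_J\|\Gamma\|^{2T}.$$

Its average over the cue and candidates is at most $Ck^{-T}$. Relative entropy is bounded by chi-squared divergence and adds over independent blocks. By Pinsker's inequality, the success probability is at most $\frac12+C\sqrt{d/k^T}+o(1)$. This proves the lower bound in Theorem 2.

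### VI.B A matching decoder

At each frequency strictly between $0$ and $d/2$, the normalized Fourier coefficients of the items are independent standard complex Gaussians. Conjugate the coefficients in the odd layers and in the odd traces. After scaling, the coefficient of trace $t$ becomes $\hat S_t=\sum_{(a,b)\in R_t}\overline{\hat a}\,\hat b$.

For a cue $a$ and candidate $b$, consider $\hat a\,\hat S_1\cdots\hat S_T\,\overline{\hat b}$. Since the layers are independent, its mean is the number of chains from $a$ to $b$, which is 0 or 1. Each $\hat S_t$ has $L^q$ norm $O_q(\sqrt k)$, so Hölder's inequality bounds the second moment by $Ck^T$. Averaging over $O(k^T)$ independent frequencies and applying Chebyshev's inequality completes the proof of Theorem 2. This decoder also works for $T=1$.

## VII Discussion

An item memory is usually described as a device for removing noise. Section V shows that it has a second function. It tells the decoder which of the rotated decompositions of a trace consists of actual items. Without that knowledge, neither exact arithmetic nor unlimited computation brings the width for three or more links close to the number of pairs stored.

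The restriction to compressed outer products is essential. An encoder that treats each pair separately could name each item by the signs of its first $O(\log kT)$ elements. It could then list the pairs of names in $O(k\log kT)$ bits. Theorem 1 measures the cost of superposing bilinear bindings instead of keeping discrete names.

Both lower-bound proofs use Gaussian items. They do not establish the same bounds for binary, unitary or learned vectors, and it would be useful to know whether they extend to such vectors in noisy linear traces. The dependence on $T$ in Theorem 1 is determined only up to a polynomial factor.

The corner memory is optimal, up to that factor, for chaining. Its traces are not designed to serve as items in further bindings, as convolution traces are. The best compression for a task that combines chaining with nesting remains to be found.

## VIII Conclusion

For Gaussian items and fixed $T$, following $T$ links without clean-up requires width of order $k^{2-1/\lceil T/2\rceil}$ under the best compression of the outer product, and $k^T$ under circular convolution. An item memory reduces the width to $k$ times a logarithmic factor. The dependence on clean-up that Plate found in convolution memories is therefore shared, for long chains, by every bilinear binding of such items.

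## Appendix A. A bound on the information in a linear trace

This appendix proves Lemma 1. A change of coordinates does not affect the information in a trace. After discarding redundant coordinates, we may suppose that the elements of the trace are $\langle A_l,P_t\rangle$, for orthonormal matrices $A_1,\dots,A_n$. Let $\mathcal L$ be their span, and drop the subscript on $K$ and $V$.

The first term of (3) contributes a vector with covariance $kI$. Given $K$ and $V$, the other terms contribute independent Gaussian noise. Its covariance is the quadratic form

$$Q(A)=\|KA\|^2+\|AV^\top\|^2,\qquad A\in\mathcal L .$$

I will show that

$$\Pr\big(\det Q\ge(k/16)^n\big)\ge1-3072\sqrt n/k. \tag{6}$$

Let $\mathcal E_t$ be this event. Gaussian distributions maximize entropy for a given covariance, so on $\mathcal E_t$,

$$I_t\le\frac12\ln\frac{\det(Q+kI)}{\det Q}\le\frac n2\ln\left[16\left(1+\frac{\operatorname{tr}Q}{nk}\right)\right].$$

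Since $\mathbb E\operatorname{tr}Q=2nk$, Jensen's inequality gives $\mathbb E[\mathbf 1_{\mathcal E_t}I_t]\le\frac n2\ln48<2n$, as required.

**Most directions are noisy.** Suppose that $K$ and $V$ have $h$ rows and that $\dim\mathcal L\le N$. I claim that, except with probability $384\sqrt N/h$, at most $N/16$ eigenvalues of $Q$ are below $h/2$.

Take an orthonormal basis $A_l$ of $\mathcal L$. Let $E$ project onto the eigenvectors of $\sum_lA_l^\top A_l$ with eigenvalues greater than $\sqrt N$. This matrix has trace at most $N$, so $E$ has rank at most $\sqrt N$. Split each $A\in\mathcal L$ as $A=H+F$, where $H=AE$. Then

$$\sum_lF_l^\top F_l\preceq\sqrt N\,I,\qquad \sum_lH_lH_l^\top\preceq\sqrt N\,I. \tag{7}$$

The first inequality holds by construction. For the second, let $x$ be a unit vector and let $e$ run through an orthonormal basis of the range of $E$. Bessel's inequality gives

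$$\sum_l|H_l^\top x|^2=\sum_e\sum_l\langle A_l,xe^\top\rangle^2\le\sqrt N .$$

The form $Q$ dominates

$$\tilde Q(A)=\|KF\|^2+\|AV^\top\|^2-\|FV^\top\|^2,$$

which has mean $hI$. A row $x$ of $K$ contributes $x^\top F_lF_j^\top x$ to its $(l,j)$ entry. A row $y$ of $V$ contributes $y^\top(H_l^\top H_j+F_l^\top H_j+H_l^\top F_j)y$. The last three matrices are mutually orthogonal.

For a standard Gaussian vector, $\operatorname{var}(x^\top Gx)\le2\|G\|^2$. Hence

$$\mathbb E\|\tilde Q-hI\|^2\le2h\sum_{l,j}\|F_lF_j^\top\|^2+4h\sum_{l,j}\|A_l^\top H_j\|^2\le6hN^{3/2}.$$

The last step uses (7), since the two sums equal $\operatorname{tr}\big[(\sum F_l^\top F_l)^2\big]$ and $\operatorname{tr}\big[(\sum A_lA_l^\top)(\sum H_jH_j^\top)\big]$.

The number of eigenvalues of $Q$ below $h/2$ is at most $4\|\tilde Q-hI\|^2/h^2$. Markov's inequality proves the claim.

**The remaining directions.** Put $\mathcal L_0=\mathcal L$ and $N_j=n/16^j$. While $N_j\ge1$, form $Q_j$ from $h_j=\lfloor k/2^{j+1}\rfloor$ previously unused rows of $K$ and of $V$. Since $n\le k^2/16$, we have $h_j\ge k/2^{j+2}$.

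Let $\mathcal L_{j+1}$ be spanned by the eigenvectors of $Q_j$, restricted to $\mathcal L_j$, whose eigenvalues are below $h_j/2$. The rows used at stage $j$ are independent of $\mathcal L_j$. By the claim, $\dim\mathcal L_{j+1}\le N_{j+1}$ at every stage, except with probability

$$\sum_j384\sqrt{N_j}/h_j\le3072\sqrt n/k .$$

In that case the last subspace is zero.

On $\mathcal L_j$, the form $Q_j$ dominates $h_j/2$ times the projection onto the orthogonal complement of $\mathcal L_{j+1}$. Expanding the determinant in principal minors gives

$$\det\Big(\sum_{i\ge j}Q_i\Big|_{\mathcal L_j}\Big)\ge(h_j/2)^{\dim\mathcal L_j-\dim\mathcal L_{j+1}}\det\Big(\sum_{i>j}Q_i\Big|_{\mathcal L_{j+1}}\Big).$$

Since $Q\succeq\sum_jQ_j$, it follows that $\det Q\ge k^n2^{-\sum_j(j+3)N_j}\ge(k/16)^n$. This proves (6).

## Appendix B. Harmonic weights of a distribution of rotations

Let $\pi_\ell$ be the irreducible orthogonal representation of $SO(k)$ on spherical harmonics of degree $\ell$. Let $D_\ell$ be its dimension and $\chi_\ell$ its character. For a probability measure $\nu$ on $SO(k)$, define

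$$a_\ell(\nu)=\Big\|\int\pi_\ell\,d\nu\Big\|^2=\mathbb E\,\chi_\ell(O^\top O'),$$

where $O$ and $O'$ are independent with law $\nu$. Harmonic polynomials are the kernel of the Laplacian, which gives the standard identity $\sum_\ell\chi_\ell(W)z^\ell=(1-z^2)/\det(I-zW)$. Thus, for $0<z<1$,

$$\Phi(z):=\sum_{\ell\ge0}a_\ell(\nu)z^\ell=(1-z^2)\,\mathbb E\det(I-zO^\top O')^{-1}. \tag{8}$$

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that, if $k\ge C_1$ and $\nu$ has density at most $e^b$, then*

$$\Phi(z)\le C_1e^{C_1zb/k}\qquad(0<z\le\tfrac12), \tag{9}$$

$$\Phi(z)\le e^{b/q}(1-z^2)^{-q/2}\qquad(0<z<1,\ q=1,\dots,k-1). \tag{10}$$

The proof uses three classical facts.

1. *Concentration* [7, 16]. If $g$ is $L$-Lipschitz on $SO(k)$ in the Frobenius metric, then $\mu\{|g-\int g\,d\mu|\ge x\}\le2e^{-ckx^2/L^2}$.
2. *Strassen's theorem* [20]. Suppose $\nu(A)\le\mu(A^\rho)+\theta$ for every closed set $A$, where $A^\rho$ is its closed $\rho$-neighborhood. Then $\nu$ and $\mu$ have a coupling whose two points are within distance $\rho$ with probability at least $1-\theta$.
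3. *Invariant theory* [22]. For $q<k$, the $SO(k)$-invariant polynomials in $q$ vectors are freely generated by their $q(q+1)/2$ inner products. By Molien's formula [17], which holds for compact groups, $\int\det(I-zU)^{-q}\,d\mu(U)=(1-z^2)^{-q(q+1)/2}$.

**Proof of (10).** The rotation $W=O^\top O'$ has density at most $e^b$. Hence

$$\mathbb E\det(I-zW)^{-1}\le\Big(e^b\int\det(I-zU)^{-q}\,d\mu(U)\Big)^{1/q}.$$

Now use the third fact and (8).

**Proof of (9).** Apply concentration to the distance from a set. This shows that two sets of measure at least $e^{-y}$, with $y\ge1$, are within distance $C\sqrt{y/k}$ of each other.

Fix $s\ge1$ and put $\rho=C\sqrt{(b+s)/k}$, with $C$ large. If $\nu(A)>e^{-s}$, then $\mu(A)\ge e^{-b-s}$, and therefore $\mu(A^\rho)\ge1-e^{-s}$. Strassen's theorem gives a coupling of $O\sim\nu$ and $U\sim\mu$ with

$$\Pr(\|O-U\|>\rho)\le e^{-s}.$$

Let $(O',U')$ be an independent copy of this pair.

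On the convex set of matrices of operator norm at most one, define

$$F(W)=-\ln\det(I-zW)=\sum_{j\ge1}\frac{z^j}{j}\operatorname{tr}W^j .$$

Interpolate linearly from $U$ to $O$, and separately from $U'$ to $O'$. Let $W$ be the transpose of the first interpolated matrix times the second. The mixed second derivative of $\operatorname{tr}W^j$ has $j^2$ terms, each bounded by $\|O-U\|\,\|O'-U'\|$. Since $\sum_jjz^j\le4z$, integration gives

$$F(O^\top O')\le F(U^\top O')+F(O^\top U')-F(U^\top U')+4z\|O-U\|\,\|O'-U'\|. \tag{11}$$

Each of the three arguments of $F$ on the right has exactly the Haar distribution, whatever $\nu$ may be.

Differentiating the series shows that $F$ is $\sqrt k$-Lipschitz. By concentration it has subgaussian tails about its Haar mean, with an absolute constant. Also $\int e^F\,d\mu=(1-z^2)^{-1}$ lies in $[1,4/3]$, so that mean is bounded in absolute value by a constant. Each of the three terms is therefore at most $C\sqrt s$ in absolute value, except with probability $2e^{-s}$. By (11),

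$$\Pr\Big(F(O^\top O')>\frac{Czb}{k}+\frac{Cs}{k}+C\sqrt s\Big)\le8e^{-s}.$$

The coupling depends on $s$, but the law of $O^\top O'$ does not, so this holds for every $s\ge1$. For large $k$ we have $Cs/k+C\sqrt s\le s/2+C'$. Integrating the tail gives $\mathbb E\,e^{F(O^\top O')}\le C_1e^{C_1zb/k}$. With (8), this proves (9).

## Appendix C. Mixing of the interleaved product

This appendix proves Theorem 3. Let $\nu_j$ be the law of $O_j$, and put $\Lambda_j=\int\pi_\ell\,d\nu_j$. Let $y_\ell(x)$ be the vector of values at $x$ of an orthonormal basis of harmonics of degree $\ell$. The degree-$\ell$ coefficients of the conditional law are

$$\Lambda_m\pi_\ell(U_{m-1})\Lambda_{m-1}\cdots\pi_\ell(U_1)\Lambda_1\,y_\ell(u).$$

We have $\mathbb E\,y_\ell(u)y_\ell(u)^\top=I$. For symmetric $G$, Schur's lemma gives $\mathbb E\,\pi_\ell(U)G\pi_\ell(U)^\top=(\operatorname{tr}G/D_\ell)I$. The expected squared length of the coefficient vector is therefore

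$$\tau_\ell=D_\ell^{1-m}\prod_{j=1}^ma_\ell(\nu_j).$$

A measure with square-summable coefficients has an $L^2$ density. By Parseval's identity, it suffices to show that $\sum_{\ell\ge1}\tau_\ell\le\eta$.

For $k\ge4$, the dimension formula $D_\ell=\binom{k+\ell-2}{\ell}+\binom{k+\ell-3}{\ell-1}$ gives

$$D_\ell\ge\Big(\frac{k}{2\ell}\Big)^\ell,\qquad D_\ell\ge\Big(1+\frac\ell k\Big)^{k/2}. \tag{12}$$

Put $b=\varepsilon k^{2-1/m}$ and $\beta=b/k$. Then $\beta^m=\varepsilon^mk^{m-1}$ and $\beta\ge\varepsilon\sqrt k$.

The coefficients of $\Phi$ are nonnegative, so $a_\ell\le z^{-\ell}\Phi(z)$. Use (9) with $z=\ell/(2\max(\beta,\ell))$, and set $C_2=2C_1e^{C_1/2}$. This gives $a_\ell(\nu_j)\le(C_2\max(\beta,\ell)/\ell)^\ell$. By (12),

$$\tau_\ell\le\left[\frac{(2C_2\max(\beta,\ell))^m}{\ell\,k^{m-1}}\right]^\ell. \tag{13}$$

Let $\delta=1/(8C_2^2)$ and take $\varepsilon<\delta$. The degrees fall into three ranges.

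**Degrees $1\le\ell\le\beta$.** By (13), $\tau_\ell\le(2C_2\varepsilon)^{m\ell}$. These terms sum to at most $4C_2\varepsilon$.

**Degrees $\beta<\ell\le\delta k$.** Since $m\le2(m-1)$, the bracket in (13) is at most $(4C_2^2\delta)^{m-1}\le1/2$. These terms sum to at most $2^{1-\varepsilon\sqrt k}$.

**Degrees $\ell>\delta k$.** Use (10) with $q=\lceil\sqrt\varepsilon\,k\rceil$ and $z^2=\ell/(\ell+q)$. Since $b\le q^2$,

$$a_\ell(\nu_j)\le e^{3q/2}(1+\ell/q)^{q/2}.$$

Write $\kappa=q/k$ and $x=\ell/k$. For large $k$ we have $\kappa\le2\sqrt\varepsilon<1$. If $\varepsilon$ is small enough in terms of $\delta$, then for every $x\ge\delta$,

$$\frac1k\ln a_\ell(\nu_j)\le\frac{3\kappa}2+\frac\kappa2\ln\frac{1+x}{\kappa}\le\frac18\ln(1+x).$$

By (12), $a_\ell(\nu_j)\le D_\ell^{1/4}$. Hence $\tau_\ell\le D_\ell^{1-3m/4}\le(1+\ell/k)^{-k/4}$. These terms sum to at most $k(1+\delta)^{2-k/4}$.

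Adding the three ranges gives

$$\sum_{\ell\ge1}\tau_\ell\le4C_2\varepsilon+2^{1-\varepsilon\sqrt k}+k(1+\delta)^{2-k/4}.$$

This bound does not depend on $m$. Choosing $\varepsilon$ small and then $k_0$ large proves Theorem 3.
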